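# False Dissipativity Certificates of Controllable Nonlinear Systems: A Limit Law under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage function fitted to finitely many snapshots may satisfy every sampled dissipative inequality although the system is not dissipative. We determine how steep such a *false certificate* has to be. The setting is a $C^1$ system on a bounded invariant region of $\mathbb R^d$, under controllability and nondegeneracy conditions, observed through $n$ independent, uniform, noise-free snapshots. A *kernel quadratic form* of rank one then fits the data almost surely, for any continuous supply rate. The least Lipschitz constant of a fitting form, divided by $n^{1/d}$, converges in distribution. The limit law is explicit: it is the product of a series over the periodic trajectories and a factor computed on a Poisson tree. The limit is zero exactly when the system is dissipative on the states reachable from rest. If some periodic trajectory has negative supply, the law begins with an atom, located by the spectral radius of a *tilted Koopman operator*. This gives the sharp number of snapshots needed to refute dissipativity under a large Lipschitz budget.

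## I. INTRODUCTION

A system is dissipative when the growth of a stored quantity is limited by what is supplied from outside [1], [2]. Gain bounds and passivity are instances, and a storage function is the evidence on which later stability arguments rest. When no model is available, this evidence has to come from data.

For linear systems, dissipativity can be verified rigorously from measured trajectories [3], and polynomial approximation extends this to nonlinear systems with known derivative bounds [4]. A more direct route imposes the dissipative inequality only at sampled transitions [5], [6]. Ye and Tang [7] take this route with storage functions that are quadratic forms on a reproducing kernel Hilbert space (RKHS) with a linear–radial kernel.

Guarantees for sampled inequalities depend on the regularity of the fitted function. The generalization proof in [7] combines its modulus of continuity with the fill distance of the sample. With $d$ states and $d_u$ inputs, such an argument bounds the violation uniformly for a function of Lipschitz constant $L$ once $n$ is of order $L^{d+d_u}\log L$. Scenario methods [5], [6] and Rademacher bounds [8] likewise give sufficient sample sizes under a prior regularity bound. The program in [7] imposes no such bound.

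This paper asks the converse question: *if the system is not dissipative, how steep must a kernel storage function be in order to fit the data anyway?* Throughout, the snapshots are independent, uniform and noise-free, and the system satisfies the invariance, controllability and nondegeneracy conditions of Assumptions 1 and 2. The contributions are the following.

1. For the least Lipschitz constant $L_n$ of a fitting kernel quadratic form, we compute the limit law of $n^{-1/d}L_n$ (Theorem 1). The scale has no logarithm and does not involve $d_u$.
2. The law separates three classes of systems: dissipative from rest, merely cyclo-dissipative, and neither (Theorem 2). In the last class it has an atom at its lower endpoint $\lambda_c>0$. As $L\to\infty$, the sample size at which a budget $L$ leads to rejection with probability tending to one is $(1+o(1))(L/\lambda_c)^d$.
3. In that last class, the least $H^s$ norm of a fitting form has order exactly $n^{s/d}$, and its operator has Hilbert–Schmidt norm at least of that order (Theorem 3).

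The closest earlier result is probabilistic. Mathieu and Wilson [9] found the limit law, with its atom, of the minimum mean-weight cycle in a complete graph with independent exponential weights. We follow their plan of Poisson approximation for short cycles and a first moment for long ones. Here the weights are dependent and generated by a possibly underactuated system, and the condition $v(0)=0$ contributes a second factor. That factor uses a version of the Poisson weighted infinite tree [10], and $\lambda_c$ has the form of a branching random walk speed [11]. Poisson limits for Bellman operators with sampled actions appear in [12]. We know of no earlier limit law or sharp constant for sampled dissipativity.

Preliminaries are in §II. The reduction to negative cycles is in §III, and the main theorems are in §IV. Two cases are worked out in §V, and §VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or Lebesgue measure, $\omega_d$ is the volume of the unit ball, and $a_\pm=\max\{\pm a,0\}$. The Hilbert–Schmidt norm is $\|\cdot\|_{B_2}$, and $g\times g$ is a rank-one operator. Positive constants $c,C$ may change between lines and never depend on $n$.

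## II. PRELIMINARIES

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad f(0,0)=0. \tag{1}$$
The regions $\mathbb X\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^{d_u}$ are bounded and open, have Lipschitz boundaries, and contain the origin. Write $z=(x,u)\in\mathbb D=\mathbb X\times\mathbb U$. The supply rate, with the output map substituted, is a continuous function $\sigma$ on $\overline{\mathbb D}$, and $\bar\sigma=\max|\sigma|$.

### A. Dissipativity and Sampled Certificates

A *storage function* is a function $v\ge0$ with $v(0)=0$ and $v(f(z))-v(x)\le\sigma(z)$. Along a trajectory with inputs in $\mathbb U$, put $S_k=\sum_{t<k}\sigma(z_t)$. A *cycle* is a trajectory with $x_k=x_0$.

**Definition 1.** The system is *dissipative from rest* if $S_k\ge0$ whenever $x_0=0$. It is *cyclo-dissipative* if $S_k\ge0$ on every cycle.

The first property is equivalent to the existence of a storage function on the states reachable from the origin [1].

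Fix an integer $s>d/2$ and a radial kernel $\kappa$ whose Fourier transform is comparable to $(1+|\xi|^2)^{-s}$. The linear–radial kernel $(x^\top x')\kappa(x,x')$ has the RKHS [7]
$$\mathring H^s=\Big\{\textstyle\sum_{j=1}^d e_jg_j:\ g_j\in H^s(\mathbb X)\Big\},$$
where $e_j$ is the $j$-th coordinate function. Denote its canonical feature by $\mathring\phi_x$. Every smooth $g$ on $\mathbb R^d$ that vanishes near the origin belongs to $\mathring H^s$, since we may take $g_j=e_jg/|x|^2$.

The data are independent uniform points $z_1,\dots,z_n\in\mathbb D$, together with $x_i^+=f(z_i)$ and $\sigma_i=\sigma(z_i)$.

**Definition 2.** A *certificate* is a function $v(x)=\langle\mathring\phi_x,P\mathring\phi_x\rangle$, with $P\succeq0$ bounded, such that
$$v(x_i^+)-v(x_i)\le\sigma_i,\qquad i=1,\dots,n. \tag{2}$$
Its *slope* is its Lipschitz constant on $\mathbb X$. The infimum of the slopes of all certificates is $L_n$.

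### B. Controllability and the Measure on Cycles

Let $\mathbb X_0=\overline{\mathbb X}$, $\mathbb X_{k+1}=f(\mathbb X_k\times\overline{\mathbb U})$, and $\mathbb A=\bigcap_k\mathbb X_k$.

**Assumption 1.**

(i) $f$ is $C^1$ near $\overline{\mathbb D}$, $f(\overline{\mathbb D})\subset\mathbb X$, and $\mathrm D_uf$ is nowhere zero on $\overline{\mathbb D}$.

(ii) For some $m$ and every $x_0\in\overline{\mathbb X}$, the map $(u_0,\dots,u_{m-1})\mapsto x_m$ has a derivative of rank $d$ throughout $\overline{\mathbb U}^m$.

(iii) Each state in $\mathbb A$ can be steered arbitrarily close to every other state in $\mathbb A$.

The set $\mathbb A$ is compact and forward invariant, and it contains the origin and all cycles. Define the *gap map*
$$\Gamma_k(z_0,\dots,z_{k-1})=\big(x_{t+1}-f(z_t)\big)_{t \bmod k}.$$
It is a submersion at its zeros in $\overline{\mathbb D}^k$. Indeed, a covector $(p_t)$ annihilating its range satisfies $p_t^\top\mathrm D_uf(z_t)=0$ and $p_{t-1}^\top=p_t^\top\mathrm D_xf(z_t)$. Extending periodically, $p_{m-1}$ annihilates the derivative in (ii), so all $p_t$ vanish.

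These zeros therefore lie on a manifold of dimension $kd_u$. Let $\nu_k$ be their surface measure divided by $|\mathbb U|^k\det(\mathrm D\Gamma_k\mathrm D\Gamma_k^\top)^{1/2}$. It is finite and invariant under cyclic shifts.

**Assumption 2.** For every $k$, the zeros of $\Gamma_k$ with an input on $\partial\mathbb U$ form a $\nu_k$-null set.

**Remark 1.** Condition (iii) holds if trajectories with equal inputs approach each other uniformly. Assumption 2 holds if no periodic trajectory in $\overline{\mathbb D}$ has the multiplier $1$, because the inputs are then local coordinates on the manifold. Thus both assumptions cover stable controllable linear systems on a strictly invariant Lyapunov ellipsoid, and their small $C^1$ perturbations that fix the origin.

Both assumptions are in force from now on. The symbols $\Pr_x$ and $\mathrm E_x$ refer to (1) started at $x$ and driven by independent uniform inputs.

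**Lemma 1.**

(a) There are $C,\delta_0>0$ such that $x_m$ has density at most $C$ for every $x_0$. This remains true if fixed perturbations of size at most $\delta_0$ are added to $x_1,\dots,x_{m-1}$.

(b) There are an open ball $\mathbb B\subset\mathbb A$ about the origin and an integer $m_1$ such that $x_{m_1}$ has density at least $c$ on $\mathbb B$ for every $x_0\in\mathbb A$.

(c) Let $\eta_\epsilon$ be the uniform density on the ball of radius $\epsilon$ about $0$. For continuous compactly supported $G$, as $\epsilon\to0$,
$$\frac{\epsilon^{-kd}}{|\mathbb U|^k}\int_{\mathbb D^k}G\big(\mathbf z,\Gamma_k(\mathbf z)/\epsilon\big)\,d\mathbf z\to\iint G(\mathbf z,\mathbf w)\,d\nu_k\,d\mathbf w, \tag{3}$$
$$\int_{\mathbb X}\mathrm E_x\big[G(z_0,\dots,z_{k-1})\,\eta_\epsilon(x-x_k)\big]dx\to\int G\,d\nu_k. \tag{4}$$

(d) Under $\nu_k$, the law of each $x_t$ has no atoms, and $x_0,\dots,x_{k-1}$ are almost everywhere distinct. If $k>m$, each $z_t$ has a bounded density.

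*Proof.* (a) The state $x_m$ is a $C^1$ function of $x_0$, the perturbations and the inputs. By (ii), finitely many charts in which $x_m$ replaces $d$ of the input coordinates cover the compact set of unperturbed arguments. Change variables in each chart.

(b) Such a chart at the origin gives a ball $\mathbb B$ with two properties. From any $x_0\in\mathbb B$, the density of $x_m$ is bounded below on $\mathbb B$, and every point of $\mathbb B$ can be reached exactly. By (iii), compactness and $f(0,0)=0$, all states of $\mathbb A$ can then be steered to $0$ in a common time $m'$. The function $\Pr_x(x_{m'}\in\mathbb B)$ is positive and lower semicontinuous on $\mathbb A$, hence bounded below. Take $m_1=m'+m$.

(c) Near its zeros, use $\Gamma_k$ as part of a coordinate system. This disintegrates $d\mathbf z/|\mathbb U|^k$ into measures on the level sets $\{\Gamma_k=\mathbf y\}\cap\mathbb D^k$. The boundary of $\mathbb D^k$ is $\nu_k$-null by (i) and Assumption 2. By dominated convergence, these measures tend weakly to $\nu_k$ as $\mathbf y\to0$. Formula (3) integrates them over $\mathbf y=\epsilon\mathbf w$. Formula (4) averages them over $\mathbf y=(0,\dots,0,y)$, since replacing $x_1,\dots,x_{k-1}$ by the first $k-1$ gaps has unit Jacobian.

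(d) Since $\mathrm D_uf\neq0$,
$$|\{u\in\overline{\mathbb U}:f(x,u)=x'\}|=0\quad\text{for all }x,x'. \tag{5}$$
So the cycles starting at a given point are a $C^1$ image of a null subset of $\mathbb R^{kd_u}$, and there are no atoms. A cycle with $x_0=x_l$, $0<l<k$, is a pair of cycles with equal initial states. Such pairs are $\nu_l\otimes\nu_{k-l}$-null, hence null for $kd_u$-dimensional Hausdorff measure and for $\nu_k$. For the last claim, take $G=G(z_0)\ge0$ in (4) and apply (a) to the final $m$ steps. ∎

### C. Tilted Koopman Operator

**Definition 3.** For real $\theta$, the *tilted Koopman operator* on $C(\overline{\mathbb X})$ is
$$K_\theta g(x)=\frac1{|\mathbb U|}\int_{\mathbb U}e^{-\theta\sigma(x,u)}g(f(x,u))\,du.$$
Its spectral radius is $r(\theta)$.

Thus $K_\theta^k1(x)=\mathrm E_xe^{-\theta S_k}$ and $r(0)=1$.

**Lemma 2.** There is $\psi_\theta\in C(\mathbb A)$ with $\psi_\theta\ge1$ and $K_\theta\psi_\theta=r(\theta)\psi_\theta$ on $\mathbb A$. Consequently, with constants depending on $\theta$ but not on $k$,
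$$c\,r(\theta)^k\le K_\theta^k1\le C\,r(\theta)^k\quad\text{on }\mathbb A. \tag{6}$$
The function $\log r$ is convex and differentiable.

*Proof.* By Lemma 1(a), $K_\theta^m$ has a bounded integral kernel. It takes a bounded, weakly $L^2$-convergent sequence to a boundedly pointwise convergent one, and takes the latter to a uniformly convergent one. So $K_\theta^{2m}$ is compact on both $C(\overline{\mathbb X})$ and $C(\mathbb A)$. Also $r(\theta)\ge e^{-|\theta|\bar\sigma}$.

By the Krein–Rutman theorem [13], a positive operator on such a space, with a compact power and spectral radius $r>0$, has a nonnegative eigenfunction and a probability eigenmeasure for $r$. The eigenmeasure on $\overline{\mathbb X}$ is carried by every $\mathbb X_k$, hence by $\mathbb A$. The spectral radius on $C(\mathbb A)$ is therefore also $r(\theta)$.

By (iii), a nonnegative eigenfunction on $\mathbb A$ that has a zero vanishes identically. This gives $\psi_\theta$ and (6). Applied to $g-\min(g/\psi_\theta)\psi_\theta$, it shows that every real eigenfunction $g$ for $r(\theta)$ is a multiple of $\psi_\theta$. The bound (6) excludes Jordan blocks, so the eigenvalue is simple and isolated.

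Hölder's inequality makes $\log r$ convex, hence continuous. A simple isolated eigenvalue of an analytic operator family is locally analytic [14], which gives differentiability. ∎

## III. SAMPLED DISSIPATIVITY AS A NEGATIVE CYCLE PROBLEM

### A. The Least Storage Function

Fix $L\ge0$. A *chain from $x$* is a sequence of sample indices $i_1,\dots,i_k$, with cost
$$\sum_{j=1}^k\big(\sigma_{i_j}+L|x_{i_j}-x^+_{i_{j-1}}|\big),\qquad x^+_{i_0}:=x.$$
A *loop* is a cyclic sequence, taken up to rotation, whose cost is the same sum with $i_0:=i_k$. Either is *simple* if its indices are distinct. Let $v_L(x)$ be the supremum of minus the cost over all chains from $x$, including the empty chain.

Part (a) below is the classical duality between potentials and negative cycles [15].

**Lemma 3.**

(a) If a simple loop has negative cost, then $v_L\equiv\infty$. Otherwise simple chains suffice in the supremum, and $v_L$ is the least nonnegative $L$-Lipschitz solution of (2).

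(b) Almost surely, $L_n=\min\{L:v_L(0)=0\}<\infty$, and certificates of rank one approach this slope.

*Proof.* (a) A negative loop can be repeated indefinitely. If there is none, deleting simple loops from a chain does not increase its cost. Then $v_L$ is finite, nonnegative and $L$-Lipschitz on $\mathbb R^d$. Prefixing the index $i$ to a chain gives $v_L(x_i)\ge v_L(x_i^+)-\sigma_i$. Conversely, summing (2) and the Lipschitz bound along a chain shows that every nonnegative $L$-Lipschitz solution dominates $v_L$.

(b) Certificates vanish at $0$, so a certificate of slope at most $L$ forces $v_L(0)=0$. Almost surely no $x_i$ equals $0$ or any $x_j^+$; for $j=i$ this holds because the zeros of $\Gamma_1$ form a null set. Hence $v_L(0)=0$ for large $L$. The set of such $L$ is a closed half-line.

Let $v_L(0)=0$. Mollify $v_L$ to a smooth $L$-Lipschitz $\tilde v\ge0$ within $\delta$ of it. Fix a smooth compactly supported $\zeta$ with values in $[0,1]$, equal to $1$ at all $x_i$ and to $0$ at all $x_i^+$. Then $v'=\tilde v+\delta+2\delta\zeta$ satisfies (2), and $0<v'\le L|x|+4\delta$.

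Take a smooth logarithmic cutoff $\chi$ with values in $[0,1]$, vanishing near $0$, equal to $1$ at all $x_i$, and with $|\nabla\chi|\le\epsilon/|x|$. Then $g=\chi\sqrt{v'}\in\mathring H^s$, and $g^2$ is a certificate with $P=g\times g$. Its slope is at most
$$L+2\epsilon L+2\delta\|\nabla\zeta\|_\infty+8\delta\|\nabla\chi\|_\infty.$$
Let $\delta\to0$ and then $\epsilon\to0$. ∎

### B. The Critical Slope

Put $c_0=d!\,\omega_d/|\mathbb X|$, and define
$$\lambda_c=\inf_{\theta>0}\frac{(c_0\,r(\theta))^{1/d}}{\theta}, \tag{7}$$
$$Z(\lambda)=\sum_{k\ge1}a_k,\qquad a_k=\frac{c_0^k}{k\,(kd)!\,\lambda^{kd}}\int(S_k)_-^{kd}\,d\nu_k. \tag{8}$$

If $r\le1$ on $(0,\infty)$, then $\lambda_c=0$. Otherwise $r$ grows exponentially by log-convexity. In that case $\lambda_c>0$, and the infimum is attained at a point $\theta_*$ with $(\log r)'(\theta_*)=d/\theta_*$.

In both cases, each positive $\lambda\ge\lambda_c$ admits a $\theta>0$ with
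$$b\,r(\theta)\le1,\qquad b:=c_0/(\theta\lambda)^d. \tag{9}$$
The inequality can be made strict when $\lambda>\lambda_c$.

**Lemma 4.** For $\lambda>0$, the series $Z(\lambda)$ converges if and only if $\lambda\ge\lambda_c$. Moreover, $\lambda_c=0$ if and only if the system is cyclo-dissipative.

*Proof.* Let (9) hold and $k>m$. Apply (4) to $\chi(x_0)e^{-\theta S_k}$, with continuous $\chi$ decreasing to the indicator of $\mathbb A$. Lemma 1(a) and (6) give
$$\int e^{-\theta S_k}d\nu_k\le C\int_{\mathbb A}K_\theta^{k-m}1\,dx\le C\,r(\theta)^k.$$
Stirling's inequality gives $y^j/j!\le e^y/\sqrt{2\pi j}$ for $y\ge0$. Taking $j=kd$ and $y=-\theta S_k$ on $\{S_k<0\}$, we obtain $a_k\le Ck^{-3/2}$.

Now let $\lambda_c>0$. Apply (4), using Lemma 1(b) for the last $m_1$ steps:
$$\int(S_{k+m_1})_-^{(k+m_1)d}d\nu_{k+m_1}\ge c\int_{\frac12\mathbb B}\mathrm E_x(-S_k-m_1\bar\sigma)_+^{(k+m_1)d}\,dx.$$
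We use the following form of the Gärtner–Ellis theorem [16]. If $k^{-1}\log\mathrm Ee^{\theta Y_k}$ converges to a differentiable function $\Phi$ on $\mathbb R$, then for $\tau<\Phi'(\theta)$,
$$\liminf_k k^{-1}\log\Pr(Y_k>k\tau)\ge\Phi(\theta)-\theta\Phi'(\theta).$$
By Lemma 2 this applies to $Y_k=-S_k$, with $x_0$ uniform on $\frac12\mathbb B$ and $\Phi=\log r$. At $\theta_*$ the right side is $\log r(\theta_*)-d$. Since $((kd)!)^{1/k}\sim(kd/e)^d$, letting $\tau\uparrow d/\theta_*$ gives
$$\liminf_k a_k^{1/k}\ge\frac{c_0r(\theta_*)}{(\theta_*\lambda)^d}=(\lambda_c/\lambda)^d.$$
Thus $Z$ diverges below $\lambda_c$. Also some $a_k$ is positive, so some cycle has negative supply.

Conversely, take a cycle with $S_k=-2\epsilon<0$, repeated so that $k\ge m$. By (ii) and the implicit function theorem, every point of a small closed ball about its initial state can be steered to the centre in $k$ steps with $S_k<-\epsilon$. By lower semicontinuity, random inputs return to the interior of that ball with $S_k<-\epsilon$ with probability at least $c$. Iterating gives $r(\theta)^k\ge ce^{\theta\epsilon}$ for all $\theta>0$, so $\lambda_c>0$. ∎

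### C. The Poisson Tree

Build a random tree whose root carries the state $x$. The children of each vertex are the points $(u,w)$ of an independent Poisson process on $\mathbb U\times\mathbb R^d$ with intensity $1/|\mathbb D|$. If the parent carries $y$, the child carries $f(y,u)$, and the edge costs $\sigma(y,u)+\lambda|w|$.

Let $V_\lambda(x)$ be the supremum of minus the cost over finite paths from the root, including the empty path. Put
$$q_\lambda(x,\tau)=\Pr(V_\lambda(x)\le\tau).$$
Restricting to paths of length at most $k$ gives functions $q^k\downarrow q_\lambda$. They vanish for $\tau<0$. For $\tau\ge0$, we have $q^0=1$ and
$$q^{k+1}(x,\tau)=\exp\Big(-\frac1{|\mathbb D|}\iint\big[1-q^k\big(f(x,u),\,\tau+\sigma(x,u)+\lambda|w|\big)\big]\,du\,dw\Big). \tag{10}$$

**Lemma 5.** We have $q_\lambda(0,0)>0$ for every positive $\lambda\ge\lambda_c$, and $q_\lambda(0,0)\to1$ as $\lambda\to\infty$.

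*Proof.* Take $\theta$ as in (9). We show by induction that $1-q^k(x,\tau)\le\psi_\theta(x)e^{-\theta\tau}$ on $\mathbb A$. This is clear if $k=0$ or $\tau<0$. Since $\int e^{-\theta\lambda|w|}dw=b|\mathbb X|$, the induction hypothesis and (10) give, for $\tau\ge0$,
$$1-q^{k+1}\le-\log q^{k+1}\le b\,r(\theta)\psi_\theta(x)e^{-\theta\tau}.$$
This closes the induction and yields $q_\lambda(0,0)\ge\exp(-b\,r(\theta)\psi_\theta(0))$. For fixed $\theta$, we have $b\to0$ as $\lambda\to\infty$. ∎

## IV. LIMIT LAW OF THE SLOPE AND GROWTH OF THE NORM

In the next two lemmas, fix $\lambda>0$, $x\in\mathbb X$ and $\tau\ge0$, and put $L=\lambda n^{1/d}$.

### A. Short and Long Loops

**Lemma 6.** Fix an integer $J$. Let $N$ count the negative simple loops of length at most $J$. Let $E_n$ be the event that no simple chain from $x$ of length at most $J$ costs less than $-\tau$. Then
$$\Pr(N=0,\ E_n)\to e^{-(a_1+\dots+a_J)}\,q^J(x,\tau).$$

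*Proof.* Put $\epsilon=n^{-1/d}$ and $R=1+J\bar\sigma/\lambda$. Add a root $o$ with $x_o^+=x$, and draw a *link* $i\to j$ when $|x_j-x_i^+|\le R\epsilon$. Negative loops and chains of length at most $J$ use only links.

A *pattern* is a finite directed graph, with self-loops allowed, in which $o$ has in-degree zero and every other vertex has positive in-degree. A *copy* assigns distinct snapshots to the non-root vertices so that all edges become links. A pattern is *basic* if these in-degrees all equal one. It then consists of disjoint circuits, with trees growing from the circuits and from $o$.

*Step 1: basic patterns.* Suppose there are $p$ non-root vertices, and set $w_i=(x_i-x^+_{\mathrm{parent}(i)})/\epsilon$. The expected counting measure of copies is $(1+o(1))\epsilon^{-pd}|\mathbb D|^{-p}d\mathbf z$, restricted to $\{\max|w_i|\le R\}$.

At tree vertices, substitute $w_i$ for $x_i$; by (i), the constraint $x_i\in\mathbb X$ is inactive for large $n$. On the circuits, apply (3). The measure of $(\mathbf z,\mathbf w)$ converges weakly to
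$$|\mathbb X|^{-p}\,\mu(d\mathbf z)\,d\mathbf w\quad\text{on }\{\max|w_i|\le R\}. \tag{11}$$
Here $\mu$ is the product of the measures $\nu_k$ on the circuits, extended along the trees by independent uniform inputs and $x_i=x^+_{\mathrm{parent}(i)}$.

*Step 2: no merging.* For distinct vertices $i,j$, we claim that $x_i^+\neq x_j^+$ holds $\mu$-almost everywhere. If each is a circuit vertex or the root, this is Lemma 1(d). Otherwise name them so that $i$ is a tree vertex and $j$ is not its descendant. Then $x_i$ and $x_j^+$ do not depend on $u_i$, and (5) applies.

By (11), the expected number of copies with $|x_i^+-x_j^+|\le2R\epsilon$ tends to zero. A non-basic pattern contains a spanning basic one, and two edges entering one vertex force such an inequality. So every non-basic pattern has $o(1)$ expected copies.

*Step 3: chains.* Explore the links from $o$ to depth $J$. By Steps 1 and 2, the number of explored balls is bounded in probability, and they are disjoint with probability tending to one. Given the past, the unexplored snapshots are independent and uniform, with states outside the explored balls.

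Each new ball therefore contains a binomial number of uniform pairs $(u,w)$, converging to the Poisson process of §III-C on $\{|w|\le R\}$. The limiting path costs have no atoms. Hence $\Pr(E_n)\to q^J(x,\tau)$, also after a fixed number of snapshots is removed.

*Step 4: factorial moments.* The set $\{\sum_{i=1}^k|w_i|<y\}$ has volume $(d!\,\omega_d)^ky^{kd}/(kd)!$. Using (11) and dividing by $k$ for rotations, the expected number of negative simple $k$-loops tends to $a_k$. For ordered tuples of disjoint loops, these limits multiply.

If distinct loops in a tuple overlap, or one meets a simple chain of at most $J$ links from $o$, their union is one of finitely many non-basic patterns. Such tuples contribute $o(1)$ in expectation. For all other tuples, $E_n$ is decided by the remaining snapshots, which are independent of the tuple. Therefore
$$\mathrm E\big[N(N-1)\cdots(N-j+1)\,1_{E_n}\big]\to(a_1+\dots+a_J)^j\,q^J(x,\tau)$$
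for every $j\ge0$. The Bonferroni inequalities complete the proof. ∎

**Lemma 7.** Let $\lambda>\lambda_c$. There is $\gamma<1$ such that, for all large $n$ and all $k>m$, the expected number of negative simple loops and negative simple chains from $x$ of length $k$ is at most $C\gamma^k$.

*Proof.* Choose $\theta$ with (9) strict, and choose $r(\theta)<\rho_1<\rho<1/b$. The function $g=\sum_{j\ge0}\rho_1^{-j}K_\theta^j1$ is continuous on $\overline{\mathbb X}$, with $g\ge1$ and $K_\theta g\le\rho_1g$. Define
$$\pi_n(y)=\frac{(\theta L)^d}{d!\,\omega_d}e^{-\theta L|y|},\qquad M_ng(y)=\int_{\mathbb X}\pi_n(y'-y)g(y')\,dy'.$$
The probability densities $\pi_n$ concentrate at $0$, so $M_ng\le(\rho/\rho_1)g$ for large $n$. Also $ne^{-\theta L|y|}/|\mathbb X|=b\,\pi_n(y)$.

Bound the indicator of negative cost by $e^{-\theta\cdot\mathrm{cost}}$. The expected number of negative chains is at most
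$$b^k(M_nK_\theta)^k1(x)\le(b\rho)^kg(x).$$

In a negative loop, the lengths of the $k$ gaps sum to at most $k\bar\sigma/L$. So some $m$ consecutive gaps have total length at most $m\bar\sigma/L$, which is below $\delta_0$ for large $n$. List the loop so that these gaps come last. The expected number of negative loops is at most
$$\frac{b^k}{|\mathbb U|^k}\int\prod_{t=0}^{k-1}e^{-\theta\sigma(z_t)}\,\pi_n(x_{t+1}-f(z_t))\,d\mathbf z,\qquad x_k:=x_0,$$
where the last $m$ gaps are restricted to length at most $\delta_0$.

Replace $x_{k-m+1},\dots,x_{k-1}$ by their incoming gaps. With these gaps fixed, Lemma 1(a) bounds the average of $\pi_n(x_0-f(z_{k-1}))$ over the last $m$ inputs by $C$. Thus the last $m$ factors integrate to at most $Ce^{m\theta\bar\sigma}$. What remains is
$$b^k\int_{\mathbb X}(K_\theta M_n)^{k-m}1\,dx_0\le C(b\rho)^k.$$
Take $\gamma=b\rho$. ∎

### B. Limit Law

**Theorem 1 (Limit law).** Suppose that Assumptions 1 and 2 hold. For $x\in\mathbb X$, $\tau\ge0$ and positive $\lambda\ne\lambda_c$,
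$$\lim_{n\to\infty}\Pr\big(v_{\lambda n^{1/d}}(x)\le\tau\big)=e^{-Z(\lambda)}\,q_\lambda(x,\tau),$$
where $e^{-\infty}=0$. In particular,
$$\boxed{\ \lim_{n\to\infty}\Pr\big(L_n\le\lambda n^{1/d}\big)=F(\lambda):=e^{-Z(\lambda)}\,q_\lambda(0,0).\ }$$

*Proof.* By Lemma 3(a), $v_L(x)\le\tau$ holds exactly when no simple loop is negative and no simple chain from $x$ costs less than $-\tau$. This event is contained in the event of Lemma 6. Letting $n\to\infty$ and then $J\to\infty$ gives the upper bound. By Lemma 4, this settles the case $\lambda<\lambda_c$.

For $\lambda>\lambda_c$ and $J\ge m$, Lemma 7 shows that the two probabilities differ by at most $C\sum_{k>J}\gamma^k$. This gives the lower bound. The last statement follows from Lemma 3(b). ∎

**Theorem 2 (Three regimes).** Under Assumptions 1 and 2, $n^{-1/d}L_n$ converges in distribution to a finite random variable $\Lambda\ge0$, with $\Pr(\Lambda\le\lambda)=F(\lambda)$ for $\lambda>0$. Exactly one of the following holds.

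(a) The system is dissipative from rest, and $\Lambda=0$.

(b) The system is cyclo-dissipative but not dissipative from rest. Then $\Lambda>0$ almost surely, and $F(\lambda)>0$ for every $\lambda>0$.

(c) The system is not cyclo-dissipative. Then $\Lambda\ge\lambda_c>0$, and $0<\Pr(\Lambda=\lambda_c)<1$.

*Proof.* Let $\Lambda'$ be the supremum of $(\sum\sigma)_-/\sum|w|$ over nonempty paths in the tree rooted at $0$. Then $q_\lambda(0,0)=\Pr(\Lambda'\le\lambda)$, and $\Lambda'$ is finite by Lemma 5. By Lemma 4 and monotone convergence, $e^{-Z}$ is nondecreasing, right-continuous and tends to $1$. So $F$ is a distribution function, and Theorem 1 gives the convergence.

If the system is dissipative from rest, then $\Lambda'=0$ and $K_\theta^k1(0)\le1$ for $\theta>0$. By (6), $r(\theta)\le1$, so $\lambda_c=0$. Lemma 4 shows that the system is cyclo-dissipative. Hence $Z=0$, which proves (a) and shows that the cases are exclusive.

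If the system is not dissipative from rest, the input sequences that give $S_k<0$ from the origin contain, for some $k$, a product of nonempty open sets. Each vertex of the tree almost surely has a child with input in any prescribed nonempty open subset of $\mathbb U$. So $\Lambda'>0$ almost surely. In case (b) we have $Z=0$ and $\lambda_c=0$, and Lemma 5 gives $F>0$.

In case (c), Lemma 4 gives $F=0$ below $\lambda_c$ and $0<Z(\lambda_c)<\infty$. Lemma 5 gives $q_{\lambda_c}(0,0)>0$. ∎

**Corollary 1.** Under Assumptions 1 and 2, consider the test that accepts when a certificate of slope at most $\ell_n$ exists.

- If $\ell_n/n^{1/d}\to\infty$, it accepts with probability tending to one, whatever the supply rate.
- If $\ell_n\to\infty$ and $\ell_n/n^{1/d}\to0$, it accepts a system with a Lipschitz storage function on $\mathbb X$, and rejects a system that is not dissipative from rest, each with probability tending to one.
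- If $\ell_n/n^{1/d}\to\lambda$ in case (c), the acceptance probability tends to zero when $\lambda<\lambda_c$. Its lower limit is at least $F(\lambda_c)>0$ when $\lambda>\lambda_c$.

*Proof.* The acceptance event lies between $\{L_n<\ell_n\}$ and $\{L_n\le\ell_n\}$. By Lemma 3, $L_n$ is at most the slope of any storage function on $\mathbb X$. Now apply Theorem 2. ∎

**Remark 2.** The program in [7] restricts $P$ to the span of the features $\mathring\phi_{x_i}$, and we do not claim that this restricted program is always feasible. The restriction can only increase the least slope, so the lower bounds apply to all its solutions. The order $n^{1/d}$ of the lower bound also survives errors in the $\sigma_i$ that tend to zero uniformly. Indeed, $\sigma+\delta$ still fails dissipativity from rest for small $\delta$.

**Remark 3.** Take $d=1$, $f(x,u)=u$ and $\sigma\equiv-1$. Then $Z(\lambda)=\sum_kk^{k-1}(c_0/\lambda)^k/k!$ and $\lambda_c=ec_0$. These are the tree function and the threshold of [9], with loops of length one included.

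### C. Sobolev and Hilbert–Schmidt Norms

A bound on $\|P\|_{B_2}$ is easier to impose in a semidefinite program than a bound on the slope. It controls the Sobolev norm:
$$\|v\|_{H^s}\le C\|P\|_{B_2}. \tag{12}$$
Indeed, $v$ has norm at most $\|P\|_{B_2}$ in the RKHS of $(x^\top x')^2\kappa^2$. The Fourier transform of $\kappa^2$ is at most $C(1+|\xi|^2)^{-s}$ because $s>d/2$, and polynomials are multipliers of $H^s(\mathbb X)$.

**Theorem 3 (Growth of the norm).** Under Assumptions 1 and 2, the infimum of $n^{-s/d}\|v\|_{H^s}$ over certificates is bounded in probability. If the system is not cyclo-dissipative, then for large $n$, with probability at least $1-e^{-cn}$, every certificate satisfies
$$\|v\|_{H^s}\ge cn^{s/d}\quad\text{and}\quad\|P\|_{B_2}\ge cn^{s/d}.$$

*Proof. Upper bound.* Apply Theorem 2 to the supply $\sigma-2$. For $L=\lambda n^{1/d}$ with $\lambda$ large, the corresponding $v_L$ vanishes at $0$ with probability as close to one as desired. Mollify it at radius $1/(2L)$. The result $\tilde v\ge0$ is within $1/2$ of $v_L$, and its derivatives of order $j\ge1$ are $O(L^j)$.

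Fix a smooth $\zeta$ with $\zeta(y)=0$ for $y\le3/4$, $\zeta(y)=\sqrt y$ for $y\ge1$, and $\zeta(y)^2\le y$ in between. Then $g=\zeta(\tilde v)$ vanishes near $0$, and $\tilde v-1\le g^2\le\tilde v$. So $g^2$ is a certificate for $\sigma$. The chain rule gives $\|g^2\|_{H^s}\le CL^s$.

*Lower bound.* Choose $k>m$ and $\delta>0$ with $\nu_k(S_k<-2k\delta)>0$. Normalize $\nu_k$ on this set, and let $\mu$ be the resulting law of $z_0$. By Lemma 1(d) and shift invariance, $\mu$ has a bounded density, and $x$ and $f(z)$ have the same law under it. For any Borel function $p$, telescoping around the cycle gives
$$\mu\{z:\ p(f(z))-p(x)>\sigma(z)+2\delta\}\ge1/k. \tag{13}$$

Cover $\overline{\mathbb X}$ by $J\le Ch^{-d}$ grid cubes of side $h=(T/n)^{1/d}$, where $T$ is a large constant. Let $p$ be a polynomial of degree less than $s$ on each cube, and let $\mathbb F$ be a union of cubes. Let $\mathbb W(p,\mathbb F)$ be the set in (13), with the further conditions $x\notin\mathbb F$ and $f(z)\notin\mathbb F$. Its $\mu$-measure is at least $1/k-C|\mathbb F|$. So there are $\delta_1,\delta_2>0$, independent of $T$, such that it has sampling probability at least $\delta_2$ whenever $|\mathbb F|\le\delta_1$.

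Suppose that a class of sets cuts at most $\Pi$ subsets from any $2n$ points, and that $n\ge8/\delta_2$. By the $\epsilon$-net theorem [17], the probability that the sample misses some member of probability at least $\delta_2$ is at most $2\Pi\,2^{-\delta_2n/2}$.

Here there are $2^J$ choices of $\mathbb F$, and each point imposes one affine inequality on $O(J)$ coefficients. Counting sign patterns gives $\log\Pi\le Cn(\log T)/T$. For large $T$, with probability at least $1-e^{-cn}$, every $\mathbb W(p,\mathbb F)$ with $|\mathbb F|\le\delta_1$ therefore contains a snapshot.

On this event, take a certificate $v\in H^s(\mathbb X)$ and extend it to $H^s(\mathbb R^d)$ with comparable norm. The Bramble–Hilbert lemma [18] gives a piecewise polynomial $p$ with
$$\sup_Q|v-p|\le Ch^{s-d/2}\|v\|_{H^s(Q)}\quad\text{on each cube }Q.$$
Let $\mathbb F$ consist of the cubes where the left side exceeds $\delta$. A snapshot in $\mathbb W(p,\mathbb F)$ would violate (2), so $|\mathbb F|>\delta_1$. Summing over these cubes gives
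$$\|v\|_{H^s}^2\ge c\,h^{-d}h^{d-2s}\ge c\,n^{2s/d}.$$
Finally apply (12). ∎

## V. CASE STUDIES

Both cases use the polynomial system of [7, §V-A] and are evaluated from the formulas above, without simulation. In this section, subscripts denote coordinates:
$$x_1^+=\tfrac12(x_2+x_1^2),\qquad x_2^+=u-\tfrac14(x_2+x_1^2)^2,\qquad y=x_1.$$
In the volume-preserving coordinates $\xi=(x_1,x_2+x_1^2)$, it reads $\xi^+=(\xi_2/2,u)$. We take $\mathbb U=(-1,1)$ and the invariant region $\mathbb X=\{|\xi_1|<2,\ |\xi_2|<2\}$, so $c_0=\pi/8$.

The initial state is forgotten after two steps, and Assumptions 1 and 2 hold with $m=2$. Each input word determines one cycle, whose multipliers are zero. Hence $\nu_k$ is the uniform probability measure on input words. The function $v^*=\xi_1^2+\xi_2^2/4$ satisfies $v^*(x^+)-v^*(x)=u^2/4-y^2$.

### A. Case 1: An Underestimated Gain

Let $\sigma=(\frac14-\Delta)u^2-y^2$ with $\Delta>0$. Then $S_k=v^*(x_k)-v^*(x_0)-\Delta\sum_{t<k}u_t^2$ along a trajectory, so $r(\theta)=\int_0^1e^{\theta\Delta u^2}du$. Formulas (7) and (8) become
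$$\lambda_c=\Delta\sqrt{\frac\pi8}\ \min_{a>0}\frac1a\Big(\int_0^1e^{au^2}du\Big)^{1/2}\approx0.429\,\Delta,$$
$$Z(\lambda)=\sum_{k\ge1}\frac{(\pi/8)^k(\Delta/\lambda)^{2k}}{k\,(2k)!}\ \mathrm E\Big(\sum_{t<k}u_t^2\Big)^{2k}.$$
For fixed $\Delta$ and a large slope budget $L$, reliable rejection of the false gain begins at $n\approx5.44\,(L/\Delta)^2$. With any fixed smaller fraction of this sample size, the probability of false acceptance stays bounded away from zero. The fill-distance argument would require order $L^3\log L$ snapshots.

### B. Case 2: A Supply Rate That No Cycle Refutes

Let $\sigma=y^2-u^2/4$, so that $S_k=v^*(x_0)-v^*(x_k)$. Every cycle has zero supply, but a nonzero input applied at rest gives negative supply. This is regime (b), with $Z=0$ and $F(\lambda)=q_\lambda(0,0)$.

The smooth function $-v^*$ satisfies (2), so the growth of the slope is caused entirely by the requirements $v\ge0$ and $v(0)=0$. Every budget $\lambda n^{1/2}$ with $\lambda>0$ leaves a positive limiting probability of false acceptance. The condition $\ell_n=o(n^{1/d})$ in Corollary 1 therefore cannot be relaxed.

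## VI. CONCLUSIONS

For controllable systems satisfying Assumptions 1 and 2, uniform snapshots almost surely admit a kernel certificate, and dissipativity from rest is decided by how its least slope grows. At the scale $n^{1/d}$, this slope has an explicit limit law. Periodic trajectories give one factor, trajectories from rest give the other, and a tilted Koopman operator gives the threshold for reliable rejection.

Some questions remain open. Theorem 1 does not give the limiting probability exactly at $\lambda=\lambda_c$. Theorem 3 is sharp for the Sobolev norm of the storage function, but gives only a lower bound for the Hilbert–Schmidt norm of a positive operator. Noisy snapshots and data taken along a single trajectory are not covered.
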